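# Timing as the Message: The Price of Implicit Communication under Bounded or Light-Tailed Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader and a follower steer a linear plant toward a Gaussian target that only the leader knows. Both observe the state, and the plant is their only channel. The optimal quadratic cost with explicit communication depends on the disturbance only through its covariance, and so does the cost of every affine signaling scheme. We show that the optimal cost without explicit communication behaves differently. Assume that the plant is controllable, that both agents act on it, that the running weights are positive definite, and that the disturbances are i.i.d. Let $n$ be the horizon and $r$ the rank of the follower's input matrix. For bounded disturbances with a smooth density, in the sense of finite Fisher information, the minimum excess cost over all policies is asymptotic to $\kappa_0\log\log n/\log(1+2/r)$. For regular densities that decay like $\exp(-\|w\|^p)$ with $p>2$, it is asymptotic to $\kappa_p(\log n)^{2/p}/((1+2/r)^{2/p}-1)$. Both constants are explicit. For sharp-edged disturbances, such as uniform noise on a convex body, the excess cost stays bounded. Affine policies pay at least order $\log n$ in every case. Our schemes encode the target in the timing of rare pulses, and the lower bound tracks information along sample paths.

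**Index Terms:** Implicit communication, decentralized control, non-Gaussian disturbances, timing information, joint source-channel coding.

## I. Introduction

This paper concerns a two-agent control problem introduced by Chen and Gündüz [1]. A leader and a follower act on one linear plant and observe its state without error. Only the leader knows the target. It must therefore inform the follower through its inputs, with the plant disturbance acting as channel noise.

In [1] the disturbance is Gaussian. In linear quadratic control this assumption is usually harmless. If both agents know the target, the optimal cost depends on the disturbance only through its covariance. The same holds for the schemes of [1], which are linear. Physical disturbances, however, are often bounded. *Does the price of keeping the target from the follower depend on the shape of the disturbance, and if so, what is that price?*

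We measure the price by $\Delta_n^*$, the optimal cost over $n$ steps minus the optimal cost with explicit communication. Even its order of growth depends on the shape.

The following count explains why. The follower needs $r=\operatorname{rank}(B_2)$ coordinates of the target, where $B_2$ is its input matrix. To keep its loss small, it needs a squared error below about $1/t$ at time $t$. This takes about $\frac r2\log t$ nats. If the disturbance is bounded, the leader can apply a pulse that no disturbance could imitate. The position of that pulse among $t$ steps carries $\log t$ nats, at a cost independent of $t$. One pulse near time $t$ therefore supplies the follower until time $t^{\gamma}$, where
$$\gamma\triangleq 1+2/r .$$
About $\log\log n/\log\gamma$ pulses cover the horizon. The main difficulty is to show that no policy beats this count, however nonlinear or adaptive it is.

Under the assumptions of Section III, and for the disturbance classes of Definition 1, we prove the following.

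1. For smooth bounded disturbances, $\Delta_n^*\sim\kappa_0\log\log n/\log\gamma$. Here $\kappa_0$ is the least expected cost of producing an observation that the disturbance cannot explain.
2. For light-tailed disturbances with exponent $p>2$, $\Delta_n^*\sim\kappa_p(\log n)^{2/p}/(\gamma^{2/p}-1)$.
3. For sharp-edged bounded disturbances, $\Delta_n^*$ is bounded.

Affine policies, including those of [1], have excess cost at least $c\log n$. In all three classes they therefore miss the optimal excess cost by an unbounded factor. The leader need not be fully actuated.

Section II reviews earlier work, and Section III sets up the problem. Sections IV and V give the schemes for bounded and light-tailed disturbances. Section VI proves the lower bounds, Section VII evaluates the constants in an example, and Section VIII concludes.

## II. Related Work

Signaling through a plant goes back to Witsenhausen's counterexample [2], whose bounded-noise version was studied in [3]. The capacity of a Gaussian plant under a control-cost constraint is treated in [4], [5]. The closest work is [1], from which we take the model. It adapts Elias' linear feedback scheme (see [6]), proves that the follower's error vanishes, and optimizes the power within that family. Its lower bound on the cost is the explicit-communication benchmark. We determine the leading term of the gap to that benchmark over all policies, for two classes of non-Gaussian disturbances.

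Several ingredients of our schemes are known.

- Rare pulses attain the capacity per unit cost of a channel with a free input, and this capacity can be infinite [7]. That fact alone does not determine the cost when the receiver needs a good estimate at every step.
- Free symbols and event timing have been used for stabilization over explicit channels [8], [9].
- Doubly exponential phases with one costly event each underlie the $\Theta(\log\log n)$ regret of Kleinberg and Leighton for posted prices [10].
- Repeating a signal until the output rules out the alternative is the zero-error device of Burnashev [11].
- Confirmation signals and rare high-energy retransmissions appear in [12], [13].

Our lower bound uses a change of measure of the kind found in finite-blocklength converses [14], [15]. It also uses standard Hellinger estimates for location families. The distinction between smooth and sharp edges is classical in that setting [16]. The new step is to apply the change of measure at all time scales along one sample path. This shows that a single pulse can multiply the accumulated information by at most $\gamma$, which gives the exact constants.

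## III. Problem Statement

### A. System Model

The plant is
$$x_{t+1}=Ax_t+B_1v_t+B_2q_t+w_t ,\tag{1}$$
with state $x_t\in\mathbb R^{d_0}$, leader input $v_t\in\mathbb R^{d_1}$ and follower input $q_t\in\mathbb R^{d_2}$. The disturbances are i.i.d. with density $f$, mean zero and finite covariance $W$. The initial state is $x_0\sim\mathcal N(0,X_0)$, and the target is $x_*\sim\mathcal N(0,\Sigma_0)$. The agents may share a random seed $\xi$. All these variables are independent.

A policy chooses $q_t$ as a measurable function of $(\xi,x_0,\dots,x_t)$, and $v_t$ as a measurable function of the same data and $x_*$. It may depend on $n$. Put $u_t=(v_t,q_t)$, $B=[B_1\ B_2]$, $G=\operatorname{diag}(G_1,G_2)$ and $\|z\|_M^2=z^\top Mz$. The cost is
$$J_n=\mathbb E\Big[\sum_{t=0}^{n-1}\big(\|x_t-x_*\|_F^2+\|u_t\|_G^2\big)+\|x_n-x_*\|_{F_n}^2\Big].$$

**Standing assumptions.** The pair $(A,B)$ is controllable. The matrices $F$, $G$ and $\Sigma_0$ are positive definite. The terminal weight $F_n\succeq0$ is the same for every horizon. Finally, $B_1\ne0$ and $r=\operatorname{rank}(B_2)\ge1$.

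Logarithms are natural unless marked, and $U\triangleq\log n$. The letters $c,C$ denote positive constants. They may depend on the model and on fixed parameters such as $\epsilon$, but not on $n$ or $t$.

Starting from $\Phi_n=\bar D_n=F_n$, define
$$R_t=G+B^\top\Phi_{t+1}B,\qquad K_t=R_t^{-1}B^\top\Phi_{t+1}A,\qquad D_t=R_t^{-1}B^\top\bar D_{t+1},$$
$$\Phi_t=F+A^\top\Phi_{t+1}(A-BK_t),\qquad \bar D_t=F+(A-BK_t)^\top\bar D_{t+1}.$$
Superscripts $l$ and $f$ select the leader's and the follower's rows. Let $J_n^{\rm ex}$ be the optimal cost when both agents know $x_*$. The *excess cost* of a policy is $\Delta_n=J_n-J_n^{\rm ex}$, and $\Delta_n^*$ is its infimum over all policies.

**Lemma 1.** *The cost $J_n^{\rm ex}$ depends on $f$ only through $W$. Every policy of finite cost satisfies*
$$\Delta_n=\sum_{t=0}^{n-1}\mathbb E\,\|u_t+K_tx_t-D_tx_*\|_{R_t}^2 .\tag{2}$$
*There are matrices $R\succ0$ and $D$, and a number $\varrho<1$, such that $\|R_t-R\|+\|D_t-D\|\le C\varrho^{\,n-t}$. Moreover, $\operatorname{rank}(D^f)=r$.*

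*Proof:* See Appendix A. ∎

Write $R^l$ for the upper-left $d_1\times d_1$ block of $R$. Let $\mathcal E=(\ker D^f)^\perp$. We use orthonormal coordinates $x_*=(\theta,\theta^\perp)$, where $\theta\in\mathbb R^r$ is the component in $\mathcal E$.

### B. Coordination via Implicit Communication

Call $o_t=v_t+K_t^lx_t$ the leader's *offset*, and $q_t+K_t^fx_t$ the follower's offset. Both agents can compute
$$y_t\triangleq x_{t+1}-Ax_t-B_2q_t+B_1K_t^lx_t=B_1o_t+w_t .$$
The leader therefore knows every decision that the follower makes. Our schemes use two modes, each with a signal $s_t$.

In *keying mode*, the leader's offset is $s_t$ and the follower's is zero. Then $y_t=B_1s_t+w_t$, and the step contributes at most $C(\|s_t\|^2+\|x_*\|^2)$ to (2).

In *tracking mode*, the leader's offset is $D_t^lx_*+s_t$. The follower's offset is $D_t^f\hat x$, where $\hat x=(\hat\theta,\hat\theta^\perp)$ is its current estimate. The follower examines the residual
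$$\tilde y_t=y_t-B_1D_t^l\hat x=B_1s_t+w_t+B_1D_t^l(x_*-\hat x).$$
We call the last term the *drift*. By Lemma 1, for any fixed $\epsilon>0$ the step contributes at most
$$(1+\epsilon)\|s_t\|_{R^l}^2+C\|\theta-\hat\theta\|^2+C\varrho^{\,n-t}\big(\|s_t\|^2+\|x_*-\hat x\|^2\big).\tag{3}$$

Once $x_*$ is located in a cube of side $\zeta$, we interleave the binary digits of the $r$ coordinates of $\theta$ within that cube. The estimate $\hat x$ is the center of the box described by the decoded digits. After $M$ correct digits,
$$\|\theta-\hat\theta\|^2\le C\zeta^2\,4^{-M/r}.\tag{4}$$

Let $\mathcal W$ be the closed support of the disturbance, and let $P_{\rm out}(b)=\mathbb P(w+b\notin\mathcal W)$.

**Definition 1.** The disturbance is *bounded* if $\mathcal W$ is compact.

- A bounded disturbance is *smooth* if $f$ is bounded, $f>0$ almost everywhere on $\mathcal W$, and $\sqrt f$ has a square-integrable weak gradient on $\mathbb R^{d_0}$.
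- A bounded disturbance is *sharp-edged* if there are $s_\circ$ and $\alpha<2$ such that $P_{\rm out}(\delta B_1s_\circ)\ge c\delta^\alpha$ for $0<\delta\le1$.
- A disturbance is *light-tailed with exponent $p>2$* if $f=e^{-V}$ with $V$ continuous, $V(w)/\|w\|_\circ^p\to1$ at infinity for some norm $\|\cdot\|_\circ$, and $\mathbb E[V(w+b)-V(w)]=O(\|b\|^2)$ as $b\to0$.

For example, $f\propto(1-\|w\|^2)^a$ on the unit ball is smooth for $a>1$ and sharp-edged for $0\le a<1$. Uniform and truncated Gaussian laws on a convex body are sharp-edged, with $\alpha=1$. The densities proportional to $e^{-\|w\|^p}$ and $e^{-\sum_i|w_i|^p}$ are light-tailed.

In the bounded and the light-tailed case, respectively, define
$$\kappa_0=\inf_{s:\,P_{\rm out}(B_1s)>0}\frac{\|s\|_{R^l}^2}{P_{\rm out}(B_1s)},\qquad \kappa_p=\min_{s:\,\|B_1s\|_\circ=1}\|s\|_{R^l}^2 .\tag{5}$$

## IV. Bounded Disturbances

### A. Implicit Coordination Scheme

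A pulse $s$ moves the observation outside $\mathcal W$ with probability $P_{\rm out}(B_1s)$. The leader sees whether this has happened, so it can repeat the pulse until it succeeds. The expected cost of doing so is the ratio in (5).

Fix $\epsilon\in(0,1/2]$ and put $\gamma_\epsilon=1+2(1-\epsilon)/r$. Choose the following parameters, none of which depends on $n$.

- A *soft pulse* $s_\circ$ and a margin $\eta>0$ with $\|s_\circ\|_{R^l}^2/p_\circ\le\kappa_0+\epsilon$, where $p_\circ=\mathbb P(\operatorname{dist}(w+B_1s_\circ,\mathcal W)>2\eta)$. These exist because $\mathcal W$ is closed.
- A *loud pulse* $s_\bullet$ with $\|B_1s_\bullet\|>\operatorname{diam}\mathcal W+2\eta$.
- A slot length $\lambda\ge2$ with $(1-p_\circ)^{\lambda-1}\|s_\bullet\|_{R^l}^2\le\epsilon$.
- A grid of cubes so fine that the drift has norm at most $\eta$ whenever $x_*$ and $\hat x$ share a cube.

A step is *heard* if its observation, $y_t$ or $\tilde y_t$ according to the mode, is at distance more than $\eta$ from $\mathcal W$.

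**Algorithm 1 (bounded disturbances).**

1. In keying mode, send the index of the cube containing $x_*$. Code each integer coordinate by a sign bit and a terminated unary string. Use $s_\bullet$ for a one and $0$ for a zero.
2. Set $M_0=0$. For $k=1,2,\dots$, run stage $k$ in tracking mode, stopping when the horizon ends:
   - Put $m_k=1+\lfloor(\gamma_\epsilon-1)M_{k-1}\rfloor$ and $M_k=M_{k-1}+m_k$. The stage has $2^{m_k}$ slots of $\lambda$ steps each.
   - The next $m_k$ digits of $\theta$ select a slot. In that slot the leader repeats $s_\circ$ until a step is heard. If the first $\lambda-1$ attempts fail, it uses $s_\bullet$. At all other steps $s_t=0$.
   - At the end of the stage, the follower reads the digits from the slot containing the heard step and updates $\hat x$.

### B. Cost of the Scheme

**Theorem 1.** *For every bounded disturbance,*
$$\limsup_{n\to\infty}\frac{\Delta_n^*}{\log\log n}\le\frac{\kappa_0}{\log\gamma}.$$
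*If the disturbance is sharp-edged, then $\sup_n\Delta_n^*<\infty$.*

*Proof:* A step with $s_t=0$ is never heard, and a loud pulse is always heard. Hence the follower never makes a decoding error.

Step 1 lasts at most $C(1+\|x_*\|)$ steps, so its expected cost is bounded. In Step 2 we sum the three terms of (3). The third has a bounded sum, since $s_t$ and $x_*-\hat x$ are bounded. By (4), the second contributes at most
$$C\lambda\,2^{m_k}4^{-M_{k-1}/r}\le C\,2^{-2\epsilon M_{k-1}/r}$$
in stage $k$. This is summable, because $M_k\ge\gamma_\epsilon^{k-1}$ for $k\ge1$.

Each soft pulse is heard with conditional probability at least $p_\circ$. The expected sum of $\|s_t\|_{R^l}^2$ over one stage is therefore at most $\kappa_0+2\epsilon$.

If stage $k+1$ begins and $k\ge2$, then $\log_2n\ge m_k\ge(\gamma_\epsilon-1)\gamma_\epsilon^{k-2}$. So at most $\log\log n/\log\gamma_\epsilon+C$ stages begin, and
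$$\Delta_n\le(1+\epsilon)(\kappa_0+2\epsilon)\frac{\log\log n}{\log\gamma_\epsilon}+C .$$
Letting $\epsilon\downarrow0$ proves the first claim.

For a sharp-edged disturbance, modify the scheme as follows. The leader uses the offset $D_t^l\hat x+s_t$, which removes the drift. We may then take $\eta=0$ and unit cubes. We refine all $d_0$ coordinates, replacing $r$ by $d_0$, and take $\epsilon=1/2$. Stage $k$ uses slots of length $1+8^k$ and the soft pulse $2^{-k}s_\circ$, with $s_\circ$ from Definition 1.

A step now costs at most $C(\|s_t\|^2+\|x_*-\hat x\|^2)$. In stage $k$, the expected costs of the soft pulses, the loud pulse and the estimation error are at most
$$C\,2^{-(2-\alpha)k},\qquad C\exp(-c\,2^k),\qquad C\,8^k\,2^{-M_{k-1}/d_0},$$
respectively. All three are summable, since $M_k$ grows geometrically. ∎

*Remark 1.* In [1] the leader builds its offset from the follower's estimate. Algorithm 1 uses the true target. As a result, only the $r$ coordinates needed by the follower have to be refined, and the state dimension does not enter $\gamma$.

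## V. Light-Tailed Disturbances

### A. Implicit Coordination Scheme

Fix $\epsilon\in(0,1/2]$. Since $V(w)\ge(1-\epsilon/2)\|w\|_\circ^p-C$, we have
$$\mathbb P(\|w\|_\circ\ge a)\le Ce^{-(1-\epsilon)a^p}.\tag{6}$$
A pulse thus stands out among $t$ steps once its size is slightly above $(\log t)^{1/p}$. Later pulses cost more, so we build the schedule backward from the horizon. Decoding errors can now occur, and we correct them through feedback.

Let $s_\circ$ attain the minimum defining $\kappa_p$. Put $h=\lceil(\log U)^2\rceil$ and $M_*=\frac r2\log_2(nU^2)$. Let $k_n$ be the least integer with $\gamma_\epsilon^{-k_n}M_*\le rh$. Define
$$M_k=\lceil\gamma_\epsilon^{k-k_n}M_*\rceil,\qquad m_k=M_k-M_{k-1},\qquad a_k=(m_k\log2)^{1/p}.$$
Note that $(\gamma_\epsilon-1)M_*\log2=(1-\epsilon)(U+2\log U)$. For large $n$ it follows that $k_n=O(\log U)$, that $ch\le M_0\le rh$, and that for $1\le k\le k_n$,
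$$ch\le m_k\le(\gamma_\epsilon-1)M_{k-1}+1,\qquad m_k\log2\le\gamma_\epsilon^{k-1-k_n}U .\tag{7}$$

Digits refer to the cube $[-U,U]^{d_0}$. If $x_*$ lies outside it, the leader encodes the nearest point of the cube. To *key a bit at amplitude $a$*, the agents use keying mode with $s_t=as_\circ$ for a one and $s_t=0$ for a zero. The follower reads a one if $\|y_t\|_\circ>a/2$.

**Algorithm 2 (light-tailed disturbances).**

1. In stage $0$, key at amplitude $h$ the first $M_0$ interleaved digits of $\theta$ and the first $h$ digits of each coordinate of $\theta^\perp$.
2. Stage $k=1,\dots,k_n$ consists of $2^{m_k}$ steps in tracking mode. The next $m_k$ digits select one step, at which $s_t=(1+3\epsilon)a_ks_\circ$. Otherwise $s_t=0$. The follower decodes the step with the largest $\|\tilde y_t\|_\circ$.
3. After each stage, including stage $0$, key a check bit at amplitude $U$. It equals one if that stage was decoded incorrectly.
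4. If the follower reads a check bit as one, abandon the remaining stages. Key the first $\lceil\log_2n\rceil$ digits of every coordinate at amplitude $U$.
5. Spend the remaining time in tracking mode with $s_t=0$.

### B. Cost of the Scheme

**Theorem 2.** *For a light-tailed disturbance with exponent $p>2$,*
$$\limsup_{n\to\infty}\frac{\Delta_n^*}{(\log n)^{2/p}}\le\frac{\kappa_p}{\gamma^{2/p}-1}.$$

*Proof:* Let $\mathcal A$ be the event that $x_*$ lies in the cube and $\|w_t\|_\circ<U/2$ for all $t<n$. By (6), $\mathbb P(\mathcal A^c)\le Ce^{-cU^2}$. The sum of the squared deviations in (2) never exceeds $Cn(U^2+\|x_*\|^2)$. By Cauchy–Schwarz, $\mathcal A^c$ contributes $o(1)$.

On $\mathcal A$, every bit keyed at amplitude $U$ is read correctly. Each stage $k\ge1$ that is run therefore starts from correct digits. Its drift is at most $CU2^{-ch}$, which is below $1$ in the norm $\|\cdot\|_\circ$ for large $n$.

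For large $n$, such a stage is decoded correctly if two conditions hold: $\|w_t\|_\circ\le\epsilon a_k$ at the pulse, and $\|w_t\|_\circ\le(1+\epsilon)a_k$ at its other steps. Since $(1-\epsilon)(1+\epsilon)^p>1$, (6) shows that these conditions fail with probability at most $Ce^{-cm_k}$. Stage $0$ fails with probability at most $Ce^{-ch}$.

Thus the probability that $\mathcal A$ holds and Step 4 is used is at most $C(k_n+1)e^{-ch}$. On this event, the nonzero check bit and all later steps cost $O(U^3)$. Their expected contribution is $o(1)$.

Stage $0$ and the zero check bits have expected cost $O(h^3)=o(U^{2/p})$.

For the other steps we use (3). By (4) and (7), the second term sums to at most $Ck_nU^2\,2^{-2\epsilon M_0/r}=o(1)$ over the stages. After the last stage it sums to at most $CnU^24^{-M_*/r}=C$. By (7), all stages end before time $n/2$, so the third term has a bounded sum. The first term sums to at most
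$$(1+\epsilon)(1+3\epsilon)^2\kappa_p\sum_{k=1}^{k_n}a_k^2\le(1+\epsilon)(1+3\epsilon)^2\,\frac{\kappa_pU^{2/p}}{\gamma_\epsilon^{2/p}-1}.$$
Letting $\epsilon\downarrow0$ finishes the proof. ∎

## VI. Optimality of the Schemes

### A. A Lower Bound for All Policies

Consider any policy of finite cost, and put $N=\lfloor n/2\rfloor$. Let
$$\mathcal G_t=\sigma(\xi,\theta^\perp,x_0,\dots,x_t)=\sigma(\xi,\theta^\perp,x_0,y_0,\dots,y_{t-1}).$$
This is the follower's information together with $\theta^\perp$. Define
$$\bar o_t=\mathbb E[o_t\mid\mathcal G_t],\qquad \tilde s_t=o_t-\bar o_t,\qquad e_t=x_*-\mathbb E[x_*\mid\mathcal G_t]\in\mathcal E .$$
For $s\in\mathbb R^{d_1}$ and $e\in\mathcal E$, put $\mu(s,e)=\|(s,0)-De\|_R^2$, and write $\mu_t=\mu(\tilde s_t,e_t)$.

**Lemma 2.** *There is a constant $C_0$ with $\|s\|^2+\|e\|^2\le C_0\,\mu(s,e)$. As $n\to\infty$, uniformly over policies,*
$$\sum_{t\le N}\mathbb E\mu_t\le(1+o(1))\Delta_n,\qquad \mathbb E\|e_t\|^2\le\frac{C\Delta_n}{t+1}\quad(t\le N).$$

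*Proof:* See Appendix B. ∎

A general policy has no designated pulses, so we identify them by their likelihood ratios. Put
$$\ell(b,w)=\log\frac{f(w)}{f(w+b)},\qquad \ell_t=\ell(B_1\tilde s_t,w_t).$$
The value $+\infty$ is allowed. Given a threshold $L$, we call step $t$ an *alarm* if $\ell_t>L$.

Set $(\beta,\kappa)=(0,\kappa_0)$ for a smooth bounded disturbance, and $(\beta,\kappa)=(2/p,\kappa_p)$ for a light-tailed one. With the convention $\infty^0=1$, define
$$\varphi_L(b)=\mathbb E\big[\ell(b,w)^\beta;\ \ell(b,w)>L\big].$$
The next lemma bounds the cost of alarms from below.

**Lemma 3.** *Let the disturbance be smooth bounded or light-tailed. Then $0<\kappa<\infty$. For every $\epsilon>0$ there are $L\ge2$ and $\eta>0$ such that*
$$\kappa\,\varphi_L(B_1s)\le(1+\epsilon)\,\mu(s,e)$$
*for all $s$ and all $e\in\mathcal E$ with $\|e\|\le\eta$.*

*Proof:* See Appendix C. ∎

The following lemma shows that a cheap policy must raise many alarms. In it, $Z_t$ is an upper bound on the information delivered by time $t$.

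**Lemma 4.** *Let the disturbance be smooth bounded or light-tailed. Fix $L\ge2$ and $\eta>0$, and put $t_0=\lceil U^2\rceil$. Consider policies with $\Delta_n\le\rho_n$, where $1\le\rho_n\le U$. With probability $1-o(1)$, there are positive numbers $Z_{t_0}\le\dots\le Z_N$ with*
$$Z_{t_0}\le C\rho_n(\log U)^2,\qquad Z_N\ge\tfrac r2(U-1),$$
*such that the following hold for $t_0\le t<N$:*

1. *$\|e_t\|\le\eta$;*
2. *$Z_{t+1}\le\gamma Z_t$;*
3. *$Z_{t+1}-Z_t\le\ell_t$ if $t$ is an alarm, and $Z_{t+1}=Z_t$ otherwise.*

*Proof:* See Appendix D. ∎

We can now prove the main result.

**Theorem 3.** *Under the standing assumptions, as $n\to\infty$,*
$$\Delta_n^*\sim\frac{\kappa_0}{\log(1+2/r)}\,\log\log n$$
*for a smooth bounded disturbance, and*
$$\Delta_n^*\sim\frac{\kappa_p}{(1+2/r)^{2/p}-1}\,(\log n)^{2/p}$$
*for a light-tailed disturbance with exponent $p>2$.*

*Proof:* The upper bounds are Theorems 1 and 2. For the lower bounds, take policies with $\Delta_n\le\Delta_n^*+1$. By the upper bounds, Lemma 4 applies for large $n$. We take $\rho_n=C\log U$ if $\beta=0$, and $\rho_n=CU^\beta$ if $\beta>0$.

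Fix $\epsilon>0$ and take $L,\eta$ from Lemma 3. Let $X$ be the sum of $\ell_t^\beta$ over the alarms $t\in[t_0,N)$ at which $\|e_t\|\le\eta$. The disturbance $w_t$ is independent of $(\tilde s_t,e_t)$. Lemmas 2 and 3 therefore give
$$\kappa\,\mathbb EX\le(1+\epsilon)\sum_{t\le N}\mathbb E\mu_t\le(1+\epsilon)(1+o(1))\Delta_n .\tag{8}$$

We now bound $X$ from below on the event of Lemma 4.

If $\beta=0$, then $X$ counts the alarms in $[t_0,N)$. Each alarm multiplies $Z_t$ by at most $\gamma$. Since $Z_{t_0}\le C(\log U)^3$,
$$X\ge\frac{\log(Z_N/Z_{t_0})}{\log\gamma}\ge(1-o(1))\frac{\log U}{\log\gamma}.$$

If $0<\beta<1$, concavity shows that the function
$$z\mapsto\frac{(1+z)^\beta-1}{z^\beta}=(1+1/z)^\beta-(1/z)^\beta$$
is increasing. Apply this with $z=(Z_{t+1}-Z_t)/Z_t\le\gamma-1$. It gives
$$(Z_{t+1}-Z_t)^\beta\ge\frac{(\gamma-1)^\beta}{\gamma^\beta-1}\big(Z_{t+1}^\beta-Z_t^\beta\big).$$
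Sum over $t$, and use $Z_{t_0}=o(U)$ and $(\gamma-1)r/2=1$. We obtain
$$X\ge(1-o(1))\frac{U^\beta}{\gamma^\beta-1}.$$

Since $X\ge0$ always, and the event has probability $1-o(1)$, the same bounds hold for $\mathbb EX$. Substitute them into (8) and let $\epsilon\downarrow0$. ∎

*Remark 2.* If pulses could be divided into arbitrarily small fractions, the count in Section I would give $r/2$ in place of the larger number $1/\log(1+2/r)$. Averaging the information over sample paths hides this difference. That is why Lemma 4 is stated path by path.

### B. Comparison with Affine Policies

Call a policy *affine* if each input is an affine function of the states observed so far and, for the leader, of $x_*$. The coefficients are deterministic and may depend on $t$ and $n$. A square-integrable function of $\xi$ may be added. Both algorithms of [1] are affine for every deterministic power schedule.

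The next bound is the usual comparison of distortion with channel information, as in [6]. We include it as a baseline.

**Theorem 4.** *Under the standing assumptions, for all large $n$, every affine policy has $\Delta_n\ge c\log n$, whatever the density $f$. For Gaussian $f$, this holds for every policy.*

*Proof:* The excess cost of an affine policy depends on $f$ only through $W$. It is therefore enough to treat Gaussian $f$. Comparing the conditional law of $y_t$ with $\mathcal N(B_1\bar o_t,W)$ and using Lemma 2 gives
$$I(\theta;y_0,\dots,y_{N-1}\mid\mathcal G_0)\le\frac12\sum_{t<N}\mathbb E\|B_1\tilde s_t\|_{W^{-1}}^2\le C\Delta_n .$$
By the Gaussian maximum-entropy bound, the left side is at least $\frac r2\log(c/\mathbb E\|e_N\|^2)$. Lemma 2 then yields $C\Delta_n\ge\frac r2\log(cn/\Delta_n)$. Hence either $\Delta_n\ge\sqrt n$ or $\Delta_n\ge c\log n$. ∎

## VII. Numerical Results

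We evaluate the asymptotic constants for a scalar plant. No simulation is involved. Take $A=B_1=B_2=F=1$ and $G_1=G_2=4$. The limiting Riccati solution is $\Phi=2$, so $R^l=6$. Here $r=1$ and $\gamma=3$.

The four disturbances below all have variance $1/7$. They give the same $J_n^{\rm ex}$, and the same cost for any given affine policy.

| Disturbance density | Optimal excess cost $\Delta_n^*$ |
|---|---|
| Uniform on $[-\sqrt{3/7},\sqrt{3/7}]$ | bounded |
| $\frac{15}{16}(1-w^2)^2$ on $[-1,1]$ | $\sim10.87\,\log\log n$ |
| $\propto e^{-(w/a)^4}$, with $a^2\approx0.4227$ | $\sim3.46\,\sqrt{\log n}$ |
| Gaussian | at least $c\log n$ |

In the second row, $P_{\rm out}(s)=s^3(20-15s+3s^2)/16$ for $0\le s\le2$. The best pulse is $s=(5-\sqrt5)/3\approx0.921$, which gives $\kappa_0\approx11.94$. This pulse is heard only about 43% of the time. Repeating it still costs about half as much as the smallest pulse that is always heard, $s=2$.

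In the third row, $\kappa_4=6a^2$, and the constant is $6a^2/(\sqrt3-1)$.

Both four-dimensional plants in the experiments of [1] have $r=2$, so $\gamma=2$. For these plants, each stage of our schemes lasts roughly the square of the length of the previous one.

## VIII. Conclusion and Future Work

When the plant is the only channel, the covariance of the disturbance does not determine even the order of the excess cost. We found that order and its exact constant for smooth bounded and for light-tailed disturbances. We also showed that the excess cost is bounded for sharp-edged ones. The leader's actuator determines the price of a pulse, and the rank of the follower's actuator determines how often a pulse is needed.

The results are asymptotic, and they do not say at which horizon timing overtakes a well-tuned linear scheme. Borderline edges, such as that of $f\propto(1-w^2)_+$, are covered only by the first bound of Theorem 1. Noisy state observations also remain open, since the leader would no longer know whether a pulse had been heard.

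## Appendix

### A. Proof of Lemma 1

With a known target, backward induction gives the value function
$$\mathcal V_t(x)=x^\top\Phi_tx-2x^\top\bar D_tx_*+\nu_t(x_*),$$
where $\nu_t$ depends on $f$ only through $W$. Completing the square gives
$$\|x-x_*\|_F^2+\|u\|_G^2+\mathbb E\,\mathcal V_{t+1}(Ax+Bu+w)=\mathcal V_t(x)+\|u+K_tx-D_tx_*\|_{R_t}^2 .$$
Since $G\succ0$, a policy of finite cost has square-integrable inputs and states. Taking expectations and summing over $t$ proves (2).

We use the following standard fact, given in its dual filtering form in [17, Ch. 4]. If $(A,B)$ is controllable and $F,G\succ0$, the Riccati iterates converge geometrically from every positive semidefinite starting value to a limit $\Phi$. The limiting matrix $A-BK$ has spectral radius less than one.

Hence $R_t$ and $K_t$ converge geometrically in $n-t$. Put $\bar D=(I-(A-BK)^\top)^{-1}F$. Then
$$\bar D_t-\bar D=(A-BK_t)^\top(\bar D_{t+1}-\bar D)+(K-K_t)^\top B^\top\bar D .$$
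In a norm for which $(A-BK)^\top$ is a contraction, this recursion gives geometric convergence of $\bar D_t$. So $D_t$ converges geometrically to $D=R^{-1}B^\top\bar D$.

Finally, $RG^{-1}B^\top=B^\top(I+\Phi BG^{-1}B^\top)$. Therefore
$$D^f=G_2^{-1}B_2^\top(I+\Phi BG^{-1}B^\top)^{-1}\bar D .$$
Every factor other than $B_2^\top$ is invertible, so $\operatorname{rank}(D^f)=r$. ∎

### B. Proof of Lemma 2

If $\mu(s,e)=0$, then $D^fe=0$. This forces $e=0$ and then $s=0$. So $\mu$ is positive definite on $\mathbb R^{d_1}\times\mathcal E$, which gives $C_0$.

The follower's offset is $\mathcal G_t$-measurable. Subtracting conditional means in (2) therefore gives
$$\Delta_n\ge\sum_{t\le N}\mathbb E\|(\tilde s_t,0)-D_te_t\|_{R_t}^2 .$$
By Lemma 1, these quadratic forms converge to $\mu$ uniformly over $t\le N$. Since $\mu$ is positive definite, the first estimate follows. The second follows because $\mathbb E\|e_t\|^2$ is nonincreasing in $t$ and at most $C_0\mathbb E\mu_t$. ∎

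### C. Proof of Lemma 3

*Preliminary estimates.* Let $H^2(b)=\int(\sqrt{f(w)}-\sqrt{f(w+b)})^2dw$. In both classes,
$$H^2(b)\le C\|b\|^2 .\tag{9}$$
In the smooth bounded case, $H(b)\le\|b\|\,\|\nabla\sqrt f\|_{L^2}$. In the light-tailed case, $H^2(b)$ is at most $2$. It is also at most the relative entropy $\mathbb E\ell(b,w)$, which is $O(\|b\|^2)$ near zero.

On the set $\mathcal S_b=\{w:f(w)>e^2f(w+b)\}$ we have
$$f(w)\le4\big(\sqrt{f(w)}-\sqrt{f(w+b)}\big)^2,\qquad\text{so}\qquad \mathbb P(\ell(b,w)>2)\le4H^2(b).\tag{10}$$
In particular, $P_{\rm out}(b)\le C\|b\|^2$ in the smooth bounded case, so $\kappa_0>0$. Finiteness of $\kappa_0$, and $0<\kappa_p<\infty$, follow from $B_1\ne0$ and $R^l\succ0$.

*Reduction.* It suffices to find $L\ge2$ and $\delta>0$ such that
$$\kappa\,\varphi_L(B_1s)\le\begin{cases}\|s\|^2/C_0,&\|s\|\le\delta,\\ (1+\epsilon/2)\|s\|_{R^l}^2,&\|s\|>\delta.\end{cases}\tag{11}$$
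The first bound is at most $\mu(s,e)$ by Lemma 2. For the second, use $\sqrt{\mu(s,e)}\ge\|s\|_{R^l}-\|De\|_R$ and take $\eta$ small.

*Smooth bounded case.* Since $\sqrt f$ has a square-integrable gradient,
$$\big\|\sqrt{f(\cdot+b)}-\sqrt f-b^\top\nabla\sqrt f\big\|_{L^2}=o(\|b\|).$$
Together with (10), this gives
$$\varphi_2(b)\le8\|b\|^2\int_{\mathcal S_b}\|\nabla\sqrt f\|^2dw+o(\|b\|^2).$$
On $\{f>0\}$, the finite measure $\|\nabla\sqrt f\|^2dw$ is absolutely continuous with respect to $f\,dw$. Also $\mathbb P(w\in\mathcal S_b)\to0$ as $b\to0$. The integral therefore tends to zero, and $\varphi_2(b)=o(\|b\|^2)$. For small $\delta$, the first bound in (11) thus holds for every $L\ge2$.

For large $\|s\|$, the second bound follows from $\varphi_L\le1$. To treat the remaining bounded range, define
$$\psi_a(b)=\int\big(f(w)-af(w+b)\big)^+dw .$$
As $a\to\infty$, $\psi_a(b)$ decreases to $P_{\rm out}(b)$, because $f>0$ almost everywhere on $\mathcal W$. Both functions are continuous in $b$, by continuity of translation in $L^1$. By Dini's theorem, the convergence is uniform on compact sets.

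Moreover, $(1-ae^{-L})\varphi_L\le\psi_a$. Taking $a=e^{L/2}$ shows that $\varphi_L\le P_{\rm out}+o(1)$ uniformly on compact sets as $L\to\infty$. Since $\kappa_0P_{\rm out}(B_1s)\le\|s\|_{R^l}^2$ and $\|s\|>\delta$, the second bound in (11) holds for large $L$.

*Light-tailed case.* The function $V$ is bounded below, and $V(y)\le(1+\epsilon')\|y\|_\circ^p+C$ for any $\epsilon'>0$. Subadditivity of $z\mapsto z^\beta$ gives, for all $L\ge2$,
$$\varphi_L(b)\le(1+\epsilon')\,\mathbb E\|w+b\|_\circ^2+C\le(1+\epsilon')^2\|b\|_\circ^2+C .$$
Also $\kappa_p\|B_1s\|_\circ^2\le\|s\|_{R^l}^2$. Taking $\epsilon'$ small and then $\delta$ large gives the second bound in (11), for every $L\ge2$.

For $\|s\|\le\delta$, write $\ell=\ell(B_1s,w)$. Then $\mathbb E\ell\le C\|s\|^2$, by Definition 1 and the polynomial growth of $V$. Since $\mathbb Ee^{-\ell}=1$, we have $\mathbb E\ell=\mathbb E[\ell-1+e^{-\ell}]$. This integrand is nonnegative, and it is at least $\ell/2$ when $\ell\ge2$. Hence
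$$\varphi_L(B_1s)\le2L^{\beta-1}\,\mathbb E\ell\le CL^{\beta-1}\|s\|^2 .$$
As $\beta<1$, a large $L$ gives the first bound in (11). ∎

### D. Proof of Lemma 4

Put $b_t=B_1\tilde s_t$ and $\Theta=\rho_n\log U$. Let $g$ be the probability density proportional to $(1+\|y\|)^{-d_0-1}$. Define
$$\pi_t=\frac1{(t+1)U},\qquad f_t=(1-\pi_t)f+\pi_tg,\qquad \iota_t=\sum_{i<t}\log\frac{f(w_i)}{f_i(w_i+b_i)} .$$

*Step 1: the information that the follower needs.* Fix measurable versions of $\bar o_t$ and $\mathbb E[x_*\mid\mathcal G_t]$. Define a second law $\mathbb Q$ as follows. The triple $(\xi,x_0,x_*)$ keeps its distribution. Given this triple and the past outputs, $y_t$ has density $f_t(\cdot-B_1\bar o_t)$. For the variables $(\xi,x_0,x_*,y_0,\dots,y_{t-1})$ we then have $d\mathbb P/d\mathbb Q=e^{\iota_t}$.

Under $\mathbb Q$, the outputs are conditionally independent of $\theta$ given $\mathcal G_0$. The conditional density of $\theta$ is bounded by a constant, since $\Sigma_0\succ0$. Thus $\mathbb Q(\|e_t\|\le a)\le Ca^r$ for every $a>0$.

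For $1\le t\le N$, take $a=(U^3/t)^{1/2}$. Markov's inequality with Lemma 2, and the change of measure, give
$$\mathbb P(\|e_t\|>a)\le CU^{-2},\qquad \mathbb P\big(\|e_t\|\le a,\ e^{\iota_t}\le a^{-r}U^{-2}\big)\le CU^{-2}.$$
There are $O(U)$ powers of two up to $N$. Hence, with probability $1-o(1)$,
$$\iota_t\ge\tfrac r2\log t-C\log U\qquad\text{for all }t\in\{1,2,4,\dots\},\ t\le N.\tag{12}$$

*Step 2: typical paths.* With probability $1-o(1)$, all of the following hold:

- (a) $\sum_{t\le N}\mu_t\le\Theta$;
- (b) there are at most $\Theta$ alarms up to time $N$;
- (c) $\|w_t\|\le U$ for all $t\le N$;
- (d) $\|e_t\|\le\eta$ for $t_0\le t\le N$;
- (e) $\sum_{i<t}\min(\ell_i,L)\le C\Theta$ for all $t\le N$.

Claims (a) and (b) follow from Markov's inequality, Lemma 2, (9) and (10). Claim (c) follows from boundedness or from (6).

For (d), note that $e_t=e_{t_0}-\mathbb E[e_{t_0}\mid\mathcal G_t]$ for $t\ge t_0$. Doob's inequality gives
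$$\mathbb E\max_{t_0\le t\le N}\|e_t\|^2\le9\,\mathbb E\|e_{t_0}\|^2\le C/U .$$

For (e), write $f_b=f(\cdot+b)$. We have the pointwise bound
$$f\min(f/f_b,e^L)-2f+f_b\le4e^L\big(\sqrt f-\sqrt{f_b}\big)^2 ,$$
with both sides read as zero where $f=f_b=0$. Indeed, where $f\le e^Lf_b$, the left side equals $(\sqrt f-\sqrt{f_b})^2(1+\sqrt{f/f_b})^2$. Elsewhere it is at most $e^Lf$, and (10) applies. Integrating gives
$$\mathbb Ee^{\min(\ell(b,w),L)}\le1+4e^LH^2(b).$$
Therefore
$$\exp\sum_{i<t}\big[\min(\ell_i,L)-4e^LH^2(b_i)\big]$$
is a nonnegative supermartingale for the filtration $\mathcal G_t\vee\sigma(x_*)$. By the maximal inequality, it stays below $U$ with probability at least $1-1/U$. Combining this with (9), Lemma 2 and (a) proves (e).

*Step 3: the information that alarms supply.* Work on the event where (12) and (a)–(e) hold, with $n$ large. We bound the $i$th summand of $\iota_t$ in two ways.

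Since $f_i\ge(1-\pi_i)f$, the summand is at most $\ell_i+2\pi_i$.

Also $f_i\ge\pi_ig$, the density $f$ is bounded, and $\|w_i+b_i\|\le CU$ by (a) and (c). So the summand is at most $\log(i+1)+C_1\log U$, for a constant $C_1>0$.

Put $j_i=\min\{\ell_i,\ \log(i+1)+C_1\log U\}$ if $i$ is an alarm, and $j_i=0$ otherwise. In either case the summand is at most $j_i+\min(\ell_i,L)+2\pi_i$. Since $\sum_{i<N}\pi_i\le C$, claim (e) gives
$$\iota_t\le\sum_{i<t}j_i+C\Theta .$$

For $1\le t\le N$, apply this bound and (12) at the largest power of two not exceeding $t$. The $j_i$ are nonnegative and $\Theta\ge\log U$. So there is a constant $C_2>0$ such that
$$Z_t\triangleq C_2\Theta+\sum_{i<t}j_i\ \ge\ \tfrac r2\big(\log(t+1)+C_1\log U\big)\ \ge\ \tfrac r2\,j_t .$$
It follows that $Z_{t+1}=Z_t+j_t\le\gamma Z_t$ and that $Z_N\ge\frac r2(U-1)$.

Before time $t_0$ there are at most $\Theta$ alarms, each with $j_i\le C\log U$. Hence $Z_{t_0}\le C\rho_n(\log U)^2$. Property 1 is (d), and property 3 follows from the definition of $j_t$. ∎
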